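# Pool the Markets, Pay the Entropy: Minimax Regret of Cross-Market Transfer Pricing for General Utility Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual pricing in a target market that observes binary sales data from $K$ concurrent source markets. Zhang, Chen and Yan (2025) gave regret bounds for linear and RKHS utilities. We determine the minimax regret, up to constants, for *every* bounded convex symmetric utility class $\mathcal G$ and *every* symmetric star-shaped class $\mathcal D$ of cross-market shifts. It is $\mathfrak C_{\mathcal G}(KT)/K+\mathfrak C_{\mathcal G\cap\mathcal D}(T)$, where $\mathfrak C$ is an explicit functional of metric entropy.

For linear utilities with $s$-sparse shifts, this lowers the bound $(d/K+s)\log d\,\log T$ to $(d/K+s)\log T+s\log(ed/s)$. For RKHS utilities it gives a formula valid for every kernel. Under polynomial eigenvalue decay it lowers the exponent $1/(2\alpha\beta+1)$ to $1/(\max\{4\alpha\beta,2\alpha\}+1)$. Both rates fall below the previously stated lower bounds, and both can be attained by convex programming. The characterization also extends to the case where only an unknown subset of the sources is informative.

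## 1 Introduction

A seller entering a market often runs similar markets already. Their sales records can shorten the time needed to learn good prices, provided the seller corrects for differences in preferences. Zhang, Chen and Yan [27] formalized this with a random utility model, a known noise law and $K$ source streams. Their main results, Theorems 5 and 10 of [27], state the regret bounds

$$O\big((d/K+s)\log d\,\log T\big)\tag{1}$$

for $d$-dimensional linear utilities with $s$-sparse shifts, and

$$O\big(K^{-1}(KT)^{\frac1{2\alpha\beta+1}}+(H^2T)^{\frac1{2\alpha+1}}\big)\tag{2}$$

for utilities in a reproducing kernel Hilbert space (RKHS). Here $\alpha$ governs eigenvalue decay, $\beta$ is the smoothness and $H$ is the radius of the shifts. They also state nearly matching lower bounds.

**This paper.** We show that neither rate is optimal, and we find the optimal rate for general classes. Let $M(\mathcal A,\epsilon)$ be the largest size of a subset of $\mathcal A$ whose pairwise $L_2$ distances exceed $\epsilon$. Define

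$$\mathfrak C_{\mathcal A}(n)=\inf_{\epsilon>0}\{n\epsilon^2+\log M(\mathcal A,\epsilon)\}.$$

Our contributions are the following.

**(C1) Minimax regret for general classes.** Suppose that $m$ of the $K$ sources differ from the target by shifts in $\mathcal D$. The model of [27] has $m=K$. Up to constants, the minimax regret is

$$\mathcal R_m(T)=\min\Big\{1+\mathfrak C_{\mathcal G}(T),\ \ \frac{\mathfrak C_{\mathcal G}(mT)}m+\mathfrak C_{\mathcal G\cap\mathcal D}(T)+\log\frac{eK}m\Big\}\tag{3}$$

for all $T$, $K$ and $m$. No growth condition on the entropy is needed. The other $K-m$ sources may be adversarial.

**(C2) Linear utilities.** We evaluate (3) for all parameter values. In particular, the factor $\log d$ in (1) disappears, at an additive cost of $s\log(ed/s)$. The sources may have different shift supports and different covariate laws.

**(C3) RKHS utilities.** We evaluate (3) for every eigenvalue sequence. Under the assumptions behind (2), the exponent of $T$ drops for every admissible $\alpha$ and $\beta$. For $\alpha=\beta=1$ it drops from $1/3$ to $1/5$.

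**(C4) Convex implementations.** For $m=K$, the improvements of (1) and (2) are attained by solving $O(K\log T)$ convex programs of polynomial size. These policies do not know the covariate law.

**Organization.** Section 3 sets up the model. Section 4 gives the general algorithm and its guarantees. Sections 5 and 6 treat linear and RKHS utilities. Proofs are in the appendices.

## 2 Related Work

**Single-market contextual pricing.** For known noise and $s$-sparse utilities, Javanmard and Nazerzadeh [17] prove an upper bound of order $s\log d\log T$ and a lower bound of order $s(\log d+\log T)$. Xu and Wang [24] obtain $O(d\log T)$ without eigenvalue conditions.

**Transfer learning for pricing.** The closest work is [27]. Chen, Chen and Zhang [7] extend its aggregate-then-debias method to joint assortment and pricing. They assume a common shift support and obtain $\sqrt T$-type regret.

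**Multitask and transfer regression.** Batch rates are known for sparse differences [3, 16, 18, 19] and for kernel regression [23]. The polynomial exponents in Section 6 are online counterparts of the regression rates in [4, 23]. Sources of unknown quality are studied in [6, 8, 18, 23]. Summing a worst-case batch rate over time need not give the minimax regret, because the hardest instance changes with the sample size.

**Online aggregation and entropy.** The functional $\mathfrak C$ comes from the study of single-sample cumulative risk by Haussler and Opper [14] and Yang and Barron [25]. Our lower bound uses an information inequality from [14]. The algorithm combines specialists [10], which were applied to multitask learning in [15], with the Prod update [5, 11]. Bounds additive in $\log d$ and $\log T$ are known in online regression [12]. The convex implementations use the matching loss [1], joint multitask fitting [9, 13] and multi-stage removal of Lasso bias [26].

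**Positioning of this work.** The new step is a two-level aggregation. It turns a bound on the total error over the sources into a bound for the target alone, and loses only a constant factor. We prove that the result is optimal class by class under binary feedback. No theorem of [27] is used in our proofs.

## 3 Problem Formulation

Market $0$ is the target and markets $1,\dots,K$ are sources. In each period, each market produces a *record* $(x,p,y)\in\mathcal X\times[0,\bar p]\times\{0,1\}$, consisting of a context, a price and a sale indicator. Records are ordered by period, and within a period by market index.

The noise law $F$ is known, and mean utilities lie in $[-B,B]$. Put $f=F'$, $\phi(z)=z-(1-F(z))/f(z)$ and $\mathrm{rev}(p;u)=p(1-F(p-u))$.

**Assumption 1 (Regularity).** On $I=[-B,\bar p+B]$, $F$ is twice continuously differentiable, $0<F<1$, $f>0$ and $\phi'>1$. For each $|u|\le B$, the equation $\phi(p-u)=-u$ has a solution $p=h(u)\in[0,\bar p]$.

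Logistic and Gaussian noise qualify when $\bar p$ is large enough. The conditions $f>0$ and $\phi'>1$ follow from the strict log-concavity used in the proofs of [27]. Write $f_-$ and $f_+$ for the minimum and maximum of $f$ on $I$. Since $F$ is a distribution function, $2Bf_-\le1$.

Let $P$ be the target's context law and $\|\cdot\|$ the $L_2(P)$ norm. Fix $\rho\ge1$ and a linear space $\mathcal V$ of bounded measurable functions on $\mathcal X$.

**Definition 2 (Regular market).** Market $k$ is *regular* with utility $g^{(k)}\in\mathcal V$, $|g^{(k)}|\le B$, if the following hold.

1. Each context is drawn from a law $P_k$, independently of earlier records, and $\rho^{-1}\|u\|^2\le\|u\|_{L_2(P_k)}^2\le\rho\|u\|^2$ for all $u\in\mathcal V$.
2. The price is a possibly randomized function of the context and earlier records.
3. The response is $y=\mathbf 1\{g^{(k)}(x)+\varepsilon\ge p\}$, where $\varepsilon\sim F$ is independent of the context, the price and earlier records.

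The homogeneous covariates of [27] satisfy condition 1 with $\rho=1$.

**Optimal policy and regret.** The target is regular, and a policy $\pi$ chooses its prices. With $u_t=g^{(0)}(x_t^{(0)})$, the optimal price is $h(u_t)$, and

$$\mathrm{Regret}(T;\pi)=\mathbb E\sum_{t=1}^T\big[\mathrm{rev}(h(u_t);u_t)-\mathrm{rev}(p_t^{(0)};u_t)\big].$$

**Assumption 3 (Utility and shift classes).** The class $\mathcal G\subset\mathcal V$ is nonempty, convex, symmetric and uniformly bounded by $B$. The class $\mathcal D\subset\mathcal V$ is nonempty, and $a\mathcal D\subset\mathcal D$ whenever $|a|\le1$.

The class $\mathcal D$ need not be convex. Sparse vectors and $\ell_q$ balls with $q<1$ are allowed.

**Similarity characterization.** For $1\le m\le K$, an *$m$-informative instance* has $g^{(0)}\in\mathcal G$ and at least $m$ regular sources with $g^{(k)}\in\mathcal G$ and $g^{(k)}-g^{(0)}\in\mathcal D$. The policy is not told which sources these are. Every other source record may be chosen by an adversary who knows the utilities and all earlier records. Let $\mathrm{Regret}^*_m(T)$ be the minimax regret over these instances.

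Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $F,B,\bar p,\rho$ unless stated otherwise.

## 4 Cross-Market Aggregation Algorithm

Let $[u]$ be the projection of $u$ onto $[-B,B]$. Extend the purchase probability to all real $u$ by

$$q(p,u)=1-F(p-[u])+f_-(u-[u]).$$

Its slope in $u$ lies in $[f_-,f_+]$.

**Aggregation rule.** Consider countably many experts $e$ with positive weights $w(e)$. Before a record is read, some experts are *active* and propose functions $u_e$. The *aggregate* $\hat g$ is the $w$-weighted average of the active proposals. After the record $(x,p,y)$, each active weight is updated by

$$w(e)\leftarrow w(e)\Big(1+\eta\,\big(y-q(p,\hat g(x))\big)\big(u_e(x)-\hat g(x)\big)\Big),\qquad\eta=f_-/128.\tag{4}$$

Inactive weights do not change.

A *prior* is a set of positive weights, of total at most one, on countably many functions in $\mathcal V$ bounded by $2B$. The algorithm takes a prior $\Pi$ for utilities and a prior $\Pi'$ for shifts.

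> **Algorithm 1: Two-level aggregation**
>
> *Source level.* An expert is a tuple $(S,g,(\delta_k)_{k\in S})$ with $\emptyset\ne S\subset[K]$. Its initial weight is
> $$2^{-|S|}\tbinom K{|S|}^{-1}\,\Pi(g)\prod_{k\in S}\Pi'(\delta_k).$$
> It is active on the records of each market $k\in S$, where it proposes $g+\delta_k$. Run (4) through the source records in order. Let $\hat g_t^{(k)}$ be the aggregate for market $k$ in period $t$, and set $\hat g_0^{(k)}=0$.
>
> *Target level.* Run a second copy of (4) on the target records, with all experts active. Expert $(k,\delta)$ has initial weight $\Pi'(\delta)/(2K)$ and proposes $\hat g_{t-1}^{(k)}-\delta$ in period $t$. Expert $g$ has initial weight $\Pi(g)/2$ and proposes $g$.
>
> *Pricing.* With $\hat g^{(0)}_t$ the target-level aggregate, post $h([\hat g_t^{(0)}(x_t^{(0)})])$.

The source level pays for the shared utility only once across all informative markets. A typical informative source is therefore predicted well. The target then needs only to find such a source and learn one shift.

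### 4.1 Theoretical Guarantee under General Utility

Define the index of resolvability [2] by

$$\Gamma_\Pi(g;n)=\inf_u\big\{n\|u-g\|^2+\log(1/\Pi(u))\big\}.$$

**Theorem 4 (Regret Upper Bound under General Utility).** Let Assumption 1 hold.

(a) For every $T$, Algorithm 1 has regret at most $C(1+\Gamma_\Pi(g^{(0)};T))$. Moreover, for every set $S$ of $m\ge1$ regular sources,

$$\mathrm{Regret}(T;\pi)\lesssim\frac{\Gamma_\Pi(g^{(0)};mT)}m+\frac1m\sum_{k\in S}\Gamma_{\Pi'}(g^{(k)}-g^{(0)};T)+\log\frac{eK}m.\tag{5}$$

(b) Under Assumption 3, there are priors depending only on $\mathcal G,\mathcal D,P$ for which the regret is at most $C\,\mathcal R_m(T)$ on every $m$-informative instance, simultaneously for all $m$ and $T$.

The three terms in (5) are the costs of the shared utility, of the shift, and of locating an informative source. The last does not grow with $T$.

**Theorem 5 (Regret Lower Bound under General Utility).** Under Assumptions 1 and 3, for all $P$, $T\ge1$ and $1\le m\le K$,

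$$1+\mathrm{Regret}^*_m(T)\ge c\,\mathcal R_m(T).$$

This holds even if $P$ is known and every source is regular with context law $P$.

Thus $1+\mathrm{Regret}_m^*(T)\asymp\mathcal R_m(T)$, with constants that do not depend on the classes. For $m=K$, the bounds $\mathfrak C_{\mathcal G}(KT)/K\le\mathfrak C_{\mathcal G}(T)$ and $\mathfrak C_{\mathcal G\cap\mathcal D}\le\mathfrak C_{\mathcal G}$ simplify this to

$$1+\mathrm{Regret}^*_K(T)\asymp1+\mathfrak C_{\mathcal G}(KT)/K+\mathfrak C_{\mathcal G\cap\mathcal D}(T).$$

## 5 Parametric Utility Models: Similarity, Transfer, and Guarantee

**Linear utility models.** Let $\mathcal V$ consist of the functions $x\mapsto x\cdot\theta$ on $\mathcal X\subset[-1,1]^d$. Let

$$\mathcal G=\{\|\theta\|_1\le W\},\qquad\mathcal D=\{\|\theta\|_0\le s\},\qquad1\le s\le d,\qquad B=W.$$

Assume that the eigenvalues of $\mathbb E_P[xx^\top]$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$. Constants in this section may depend on these two bounds. Any source law with the same eigenvalue bounds satisfies Definition 2 with $\rho=C_{\max}/C_{\min}$.

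**Convex aggregation for linear utility.** For $m=K$ we also give a convex procedure. It uses the loss

$$L(u;p,y)=\int_0^u(q(p,v)-y)\,dv.$$

Episode $\ell=1,2,\dots$ has $2n$ periods, where $n=n_\ell=2^{\ell-1}$. Write $L_k$ for the average loss of source $k$ on the first half of the episode. Write $L_0$ for the average loss of the target on the second half.

> **Algorithm 2: Convex transfer for linear utility** (parameter $\omega\in(0,1]$)
>
> Start with $\bar\theta_0=0$ and $A_1=\dots=A_K=\emptyset$. During episode $\ell$, post $h([x\cdot\bar\theta_{\ell-1}])$. At its end, set $\lambda=\lambda_\ell=\sqrt{32\log(ed)/n}$ and perform three steps.
>
> 1. *Joint fit.* Let $(\hat v,\hat b_1,\dots,\hat b_K)\in\mathcal G^{K+1}$ minimize
> $$\frac1K\sum_k\big\{L_k(b_k)+\lambda\|(b_k-v)_{A_k^c}\|_1\big\}+10\omega\|v-\bar\theta_{\ell-1}\|_2^2.$$
> 2. *Correction.* Let $\hat c_k$ minimize $L_0(\hat b_k+c)+\lambda\|c_{A_k^c}\|_1$ over $\|c\|_1\le2W$. Set $\bar\theta_\ell=\frac1K\sum_k(\hat b_k+\hat c_k)$.
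> 3. *Selection.* Reset $A_k=\{j:|\hat b_{kj}-\bar\theta_{\ell j}|>\lambda/\omega\}$.

### 5.1 Theoretical Guarantee under Linear Utility

Define

$$a_j(n)=j\log\frac{ed}j+j\log\Big(1+\frac n{j^2}\Big),\qquad\Psi_s(n)=\max_{1\le j\le s}\min\Big\{\frac nj,\,a_j(n)\Big\}.$$

**Theorem 6 (Minimax Regret under Linear Utility).** Under Assumption 1, for all $d,s,m,K,T$,

$$1+\mathrm{Regret}_m^*(T)\asymp\min\Big\{\Psi_d(T),\ \frac{\Psi_d(mT)}m+\Psi_s(T)+\log\frac{eK}m\Big\}.$$

Algorithm 1 attains this with priors depending only on $d$ and $W$. In particular,

$$\mathrm{Regret}_K^*(T)\lesssim\Big(\frac dK+s\Big)\log(2T)+s\log\frac{ed}s.\tag{6}$$

If $d\ge2$ and $T\ge d^3$, then $1+\mathrm{Regret}_K^*(T)\asymp(d/K+s)\log T$.

**Theorem 7 (Convex Implementation under Linear Utility).** Let Assumption 1 hold and $m=K$. There is $\omega>0$, depending only on $F,W,\bar p,\rho,C_{\min},C_{\max}$, for which the regret of Algorithm 2 satisfies the bound (6) for all $s$ and $T$.

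**Remark 1.** Theorem 6 of [27] states a lower bound containing $s\log(d/s)\log T$. It cannot hold with a dimension-free constant. Take uniform contexts on the cube, $s=1$, $K=d$ and $T=d^3$. That term then has order $\log^2d$, whereas (6) has order $\log d$. The argument in [27] sums per-period bounds whose hard instances vary with the period.

## 6 Nonparametric Utility Models: Similarity, Transfer, and Guarantee

**Nonparametric utility models.** Let $\mathcal V=\mathcal H$ be a separable RKHS whose kernel is bounded by $\kappa^2$. Let $(\mu_j,e_j)$ be the nonzero eigenpairs of its integral operator on $L_2(P)$, in nonincreasing order. For $\beta\in(0,1]$, put $r=\max\{\beta,1/2\}$, $B=\kappa R$, and

$$\mathcal G=\Big\{\sum_j\theta_je_j:\ \sum_j\frac{\theta_j^2}{\mu_j}\le R^2,\ \sum_j\frac{\theta_j^2}{\mu_j^{2\beta}}\le R^2\Big\},\qquad\mathcal D=\{\delta:\|\delta\|_{\mathcal H}\le H\}.$$

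These are the norm, smoothness and similarity conditions of [27], with one radius $R$ for all markets. As in the proofs of [27], $R$ also bounds the norm in the smoothness condition. Components orthogonal to all $e_j$ vanish almost surely in every regular market, so we omit them. We may assume $H\le2R$. Constants in this section may depend on $R$ and $\kappa$.

The effective dimension is $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$. Bound (2) assumes

$$\mathcal N(\lambda)\le C_0\lambda^{-1/(2\alpha)}\quad\text{for all }\lambda>0,\qquad\alpha>1/2.\tag{7}$$

**Convex aggregation for nonparametric utility.** We use the episodes and losses of Section 5.

> **Algorithm 3: Convex transfer for RKHS utility**
>
> At the end of each episode, perform three steps.
>
> 1. *Joint fit.* With $\bar u=\frac1K\sum_ku_k$ and $\lambda=(Kn)^{-2\alpha/(4\alpha r+1)}$, let $(\hat u_k)$ minimize $\frac1K\sum_kL_k(u_k)+\lambda\|\bar u\|_{\mathcal H}^2$ subject to $\|u_k\|_{\mathcal H}\le R$ and $\|u_k-\bar u\|_{\mathcal H}\le2H$.
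> 2. *Correction.* Let $\hat c_k$ minimize $L_0(\hat u_k+c)$ over $\|c\|_{\mathcal H}\le H$. The transfer estimate is $\frac1K\sum_k(\hat u_k+\hat c_k)$.
> 3. *Target-only fit.* Repeat step 1 with $K=1$ and loss $L_0$.
>
> In the next episode, the transfer and target-only estimates are the proposals of two experts. Both proposals start at zero. One copy of (4), with initial weights $1/2$, runs throughout. Prices are set as in Algorithm 1.

Projecting onto the span of the observed kernel sections preserves the losses and does not increase any norm. These programs therefore have polynomial size.

### 6.1 Theoretical Guarantee under Nonparametric Utility

With $\log_+=\max\{\log,0\}$, define

$$\Lambda(n)=\sum_j\log_+\frac{n\mu_j^{2r}}j,\qquad\Lambda_H(n)=\sum_j\log_+\frac{n\min\{\mu_j^{2r},H^2\mu_j\}}j.$$

**Theorem 8 (Minimax Regret under RKHS Utility).** Under Assumption 1, for every such kernel, every $P$ and all $H,m,K,T$,

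$$1+\mathrm{Regret}_m^*(T)\asymp\min\Big\{1+\Lambda(T),\ \frac{\Lambda(mT)}m+\Lambda_H(T)+\log\frac{eK}m\Big\}.$$

If $\mu_j\asymp j^{-2\alpha}$ and $m=K$, then, with constants depending on this decay, the right side has order

$$1+K^{-1}(KT)^{\frac1{4\alpha r+1}}+\min\Big\{(H^2T)^{\frac1{2\alpha+1}},\ T^{\frac1{4\alpha r+1}}\Big\}.\tag{8}$$

**Theorem 9 (Convex Implementation under RKHS Utility).** Let Assumption 1 and (7) hold, and let $m=K$. The regret of Algorithm 3 is at most a constant times (8). The constant may also depend on $\alpha$ and $C_0$.

Since $4\alpha r\ge4\alpha\beta$, the shared term of (8) is polynomially smaller than that of (2). The shift term is never larger than in (2), and it is capped by the single-market rate.

**Remark 2.** Consequently, the lower bound in Theorem 11 of [27], which matches (2), fails for this class. Its proof builds a packing with separation $\epsilon\asymp\lambda^\beta$ and log-size $\lambda^{-1/(2\alpha)}$. Eliminating $\lambda$ gives $\epsilon^{-1/(2\alpha\beta)}$, whereas the proof uses $\epsilon^{-1/(\alpha\beta)}$.

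## 7 Conclusion and Future Work

Metric entropy determines the value of concurrent source markets up to constants. The shared utility is learned from the pooled sample and its cost is divided among the markets. The shift is paid for at the target's own sample size.

Several limits remain. Algorithm 1 is not computationally efficient, and for general classes its priors depend on $P$. Algorithms 2 and 3 remove both restrictions in the two settings of [27], but they require $m=K$. We have not treated offline source logs or an unknown noise law.

## Appendix A. Notation

We write $\operatorname{avg}_k$ for $\frac1K\sum_{k=1}^K$. The quantity $\mathfrak C_{\mathcal A}(n)$ is finite for bounded $\mathcal A$, and it is monotone in $\mathcal A$ and $n$. For $a,\epsilon>0$,

$$\mathfrak C_{a\mathcal A}(n)=\mathfrak C_{\mathcal A}(a^2n)\le\max\{1,a^2\}\,\mathfrak C_{\mathcal A}(n),\qquad\mathfrak C_{\mathcal A}(n)\ge\min\{n\epsilon^2,\log M(\mathcal A,\epsilon)\}.\tag{9}$$

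The last inequality follows by considering radii above and below $\epsilon$ separately.

## Appendix B. Proof of Theorem 4

**Lemma 10 (Revenue loss).** For $|u|\le B$ and $v\in\mathbb R$,

$$\mathrm{rev}(h(u);u)-\mathrm{rev}(h([v]);u)\le C(v-u)^2.$$

There is also a continuous map $\psi:[0,\bar p]\to[-B,B]$ such that, for every $p\in[0,\bar p]$,

$$\mathrm{rev}(h(u);u)-\mathrm{rev}(p;u)\ge c(\psi(p)-u)^2.$$

*Proof.* We have $\partial_p\mathrm{rev}(p;u)=-f(p-u)\{\phi(p-u)-\phi(h(u)-u)\}$. Both $f$ and $\phi'$ lie between positive constants on $I$. Integrating shows that the loss at $p$ has order $(p-h(u))^2$.

Next, $h'(u)=1-1/\phi'(h(u)-u)\in[c,1]$. This gives the first claim. For the second, let $\psi$ project $p$ onto $[h(-B),h(B)]$ and then apply $h^{-1}$. ∎

**Lemma 11 (Aggregation).** Run (4) on finitely many records $i$, with initial weights $w_0$ of total at most one. Suppose the proposals $u_{e,i}$ are bounded by $6B$, are determined by earlier records, and lie in the uniform closure of $\mathcal V$.

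Let $\nu$ be a finitely supported distribution on experts. Suppose each expert $e$ in its support is active on a deterministic set $I_e$ of records from regular markets. Writing $g_i$ for the utility behind record $i$,

$$\sum_e\nu(e)\sum_{i\in I_e}\mathbb E\|\hat g_i-g_i\|^2\lesssim\sum_e\nu(e)\Big\{\log\frac{\nu(e)}{w_0(e)}+\sum_{i\in I_e}\mathbb E\|u_{e,i}-g_i\|^2\Big\}.$$

*Proof.* For any record, put $z=y-q(p,\hat g_i(x))$ and $\Delta=u_{e,i}(x)-\hat g_i(x)$. Then $|z|\le1+5Bf_-\le4$ and $|\eta z\Delta|\le48Bf_-/128<1/2$. So the weights stay positive.

The weighted sum of $\Delta$ over the active experts is zero. Hence every record, including an adversarial one, preserves the total weight. By Jensen's inequality, the final weights satisfy

$$\sum_e\nu(e)\log\frac{w_{\rm end}(e)}{w_0(e)}\le\sum_e\nu(e)\log\frac{\nu(e)}{w_0(e)}.\tag{10}$$

Now take $i\in I_e$. Put $a=g_i(x)-\hat g_i(x)$ and $b=u_{e,i}(x)-g_i(x)$, so that $\Delta=a+b$. Given the earlier records, $x$ and $p$, the mean of $z$ is $\sigma a$ for some $\sigma\in[f_-,f_+]$. Use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, together with $a(a+b)\ge(a^2-b^2)/2$. The conditional mean of $\log(1+\eta z\Delta)$ is then at least

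$$\frac{\eta\sigma}2(a^2-b^2)-32\eta^2(a^2+b^2)\ge\eta\Big(\frac{f_-}4a^2-f_+b^2\Big).$$

The context is independent of the earlier records. Averaging over it turns $a^2$ and $b^2$ into squared $L_2(P_k)$ norms. These are within a factor $\rho$ of the squared $L_2(P)$ norms, since the comparison in Definition 2 passes to uniform limits. Sum over $i$, average over $\nu$, and apply (10). ∎

**Part (a).** Source-level proposals are bounded by $4B$ and target-level proposals by $6B$. All lie in the uniform closure of $\mathcal V$.

Apply Lemma 11 at the target level with $\nu$ concentrated on expert $g$. Optimizing over $g$ and using Lemma 10 gives the first bound.

For (5), fix $g$ in the support of $\Pi$ and $(\delta_k)_{k\in S}$ in the support of $\Pi'$. Put $\epsilon_k=\|\delta_k-(g^{(k)}-g^{(0)})\|$ and

$$U=T\|g-g^{(0)}\|^2+\frac1m\log\frac1{\Pi(g)}+\frac1m\sum_{k\in S}\Big\{T\epsilon_k^2+\log\frac1{\Pi'(\delta_k)}\Big\}+\log\frac{eK}m.$$

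Apply Lemma 11 at the source level with $\nu$ concentrated on $(S,g,(\delta_k))$. Since $\log\big(2^m\binom Km\big)\le2m\log(eK/m)$, dividing by $m$ gives

$$\frac1m\sum_{k\in S}\sum_{t=1}^T\mathbb E\|\hat g_t^{(k)}-g^{(k)}\|^2\lesssim U.\tag{11}$$

At the target level, let $\nu$ be uniform on $\{(k,\delta_k):k\in S\}$. Then

$$\sum_e\nu(e)\log\frac{\nu(e)}{w_0(e)}=\log\frac{2K}m+\frac1m\sum_{k\in S}\log\frac1{\Pi'(\delta_k)}\le U.$$

The proposals of these experts satisfy

$$\|\hat g_{t-1}^{(k)}-\delta_k-g^{(0)}\|^2\le2\|\hat g_{t-1}^{(k)}-g^{(k)}\|^2+2\epsilon_k^2.$$

Also $\|\hat g_0^{(k)}-g^{(k)}\|\le B$ and $U\ge1$. Lemma 11 and (11) therefore give $\sum_t\mathbb E\|\hat g_t^{(0)}-g^{(0)}\|^2\lesssim U$. Apply Lemma 10 and take the infimum over $g$ and $(\delta_k)$.

**Part (b).** For a class $\mathcal A$ and an integer $i\ge1$, let $\varrho_i=\inf\{\epsilon:M(\mathcal A,\epsilon)\le e^i\}$. There is a $2\varrho_i$-net of $\mathcal A$ consisting of at most $e^i$ of its points. If $\varrho_i>0$, take a maximal packing. If $\varrho_i=0$, then $\mathcal A$ has at most $e^i$ distinct elements in $L_2(P)$.

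Spread mass $2^{-i}$ uniformly on the $i$th net and sum over $i$. Call the resulting prior $\Pi_{\mathcal A}$. Given $\epsilon$ with $M=M(\mathcal A,\epsilon)<\infty$, the index $i=\max\{1,\lceil\log M\rceil\}$ has $\varrho_i\le\epsilon$. So every $g\in\mathcal A$ is within $2\epsilon$ of a point of mass at least $e^{-2i}$. Thus

$$\Gamma_{\Pi_{\mathcal A}}(g;n)\le4\,\mathfrak C_{\mathcal A}(n)+2\qquad(g\in\mathcal A).$$

For an informative source, Assumption 3 gives $(g^{(k)}-g^{(0)})/2\in\mathcal G\cap\mathcal D$. Take $\Pi=\Pi_{\mathcal G}$ and $\Pi'=\Pi_{2(\mathcal G\cap\mathcal D)}$. Part (a) and (9) complete the proof. ∎

## Appendix C. Proof of Theorem 5

In this appendix all sources are regular, have context law $P$, and post price zero. The next lemma uses one family of instances for the whole horizon.

**Lemma 12 (Regret controls information).** Let $g_1,\dots,g_M\in\mathcal G$ have pairwise distances exceeding $\epsilon$, and let $V$ be uniform on $[M]$. Suppose the target and $j\ge0$ fixed sources have utility $g_V$. Suppose the other sources have fixed utilities that do not depend on $V$. Then every policy has average regret at least

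$$\frac c{j+1}\min\{\log M,(j+1)T\epsilon^2\}-C.$$

*Proof.* Call the $j+1$ markets with utility $g_V$ *linked*. To each linked record attach a variable $Z=g_V(x)+\xi$, with fresh $\xi\sim N(0,1)$. The policy does not see $Z$. Let $\mathbb P_v$ be the joint law, given $V=v$, of the policy's random seed, all records and all attached variables. Let $\mathcal I$ be the mutual information between $V$ and these data.

*Upper bound on $\mathcal I$.* Let $\tilde g_t(x)$ be $\psi$ applied to the price the policy would post at context $x$ in period $t$. This function is determined by the seed and the earlier periods. Let $\mathbb Q$ be the law of the same process when, in period $t$, the linked markets generate $y$ and $Z$ from $\tilde g_t$. This law does not depend on $v$.

Purchase probabilities are bounded away from $0$ and $1$, and $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. So a linked record and its attached variable contribute conditional divergence at most $C(g_v(x)-\tilde g_t(x))^2$. The chain rule and Lemma 10 give

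$$\mathrm{KL}(\mathbb P_v\|\mathbb Q)\le C(j+1)\sum_t\mathbb E_v\|\tilde g_t-g_v\|^2\le C'(j+1)\,\mathrm{Regret}_v(T;\pi).$$

Since $\mathcal I\le M^{-1}\sum_v\mathrm{KL}(\mathbb P_v\|\mathbb Q)$, the average regret is at least $\mathcal I/(C'(j+1))$.

*Lower bound on $\mathcal I$.* We follow [14]. Keep only the $N=(j+1)T$ linked pairs $(x,Z)$, which are i.i.d. given $V$. Let $l_v$ be their joint density. For $v\ne v'$, the bound $|g_v-g_{v'}|\le2B$ gives

$$\int\sqrt{l_vl_{v'}}=\Big(\mathbb E_P\,e^{-(g_v-g_{v'})^2/8}\Big)^N\le e^{-cN\epsilon^2}.$$

The conditional entropy of $V$ is at most its cross-entropy against the conditional law proportional to $\sqrt{l_v}$. With Jensen's inequality, this yields

$$\mathcal I\ge-\mathbb E\log\Big(\frac1M\sum_v\sqrt{l_v/l_V}\Big)\ge-\log\big(M^{-1}+e^{-cN\epsilon^2}\big)\ge\min\{\log M,cN\epsilon^2\}-\log2.$$

Combining the two bounds proves the lemma. ∎

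If $\mathfrak C_{\mathcal A}(n)>0$, choose $\epsilon$ with $n\epsilon^2=\mathfrak C_{\mathcal A}(n)/2$. By the definition of $\mathfrak C$, the class $\mathcal A$ has a finite $\epsilon$-packing of log-size at least $\mathfrak C_{\mathcal A}(n)/2$. We apply Lemma 12 to three such packings. A case with $\mathfrak C=0$ needs no proof.

1. *Shared utility.* Take $\mathcal A=\mathcal G$, $j=m$ and $n=(m+1)T$. Give the other sources utility zero. The linked sources have shift $0\in\mathcal D$. Hence $1+\mathrm{Regret}^*_m\gtrsim\mathfrak C_{\mathcal G}(mT)/m$.

2. *Shift.* Take $\mathcal A=\mathcal G\cap\mathcal D$, $j=0$ and $n=T$. Give every source utility zero. Each shift is $-g_V\in\mathcal D$. Hence $1+\mathrm{Regret}^*_m\gtrsim\mathfrak C_{\mathcal G\cap\mathcal D}(T)$.

3. *Source identity.* Take $\mathcal A=\mathcal G$, $j=0$ and $n=T$. If the packing has more than $\lfloor K/m\rfloor$ points, keep only that many. Assign each retained utility to its own group of $m$ sources, and give any remaining sources utility zero. Whatever $V$ is, one group agrees with the target. Hence $1+\mathrm{Regret}^*_m\gtrsim\min\{1+\mathfrak C_{\mathcal G}(T),\log(eK/m)\}$.

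The three right sides sum to at least $\mathcal R_m(T)$. ∎

## Appendix D. Proof of Theorem 6

The estimates below are variants of classical entropy bounds for $\ell_1$ balls [22]. Note that $\Psi_s(n)\ge1$ for $n\ge1$.

**Upper bound.** For $j\in[d]$ and $i\ge0$, let $N_{j,i}$ be the set of $j$-sparse vectors of $\ell_1$ norm at most $2W$ whose entries are multiples of $2W/(j2^i)$. Then

$$|N_{j,i}|\le\binom dj2^j\binom{j2^i+j}j\le(ed/j)^j\big(2e(2^i+1)\big)^j.$$

Let $\Pi=\Pi'$ put mass $1/2$ at zero and spread mass $2^{-j-i-2}$ uniformly on each $N_{j,i}$.

Fix an $s$-sparse vector $v$ with $\|v\|_1\le2W$, and let $j\le s$. Keeping the $j$ largest entries of $v$ costs squared Euclidean error at most $4W^2/j$, and costs nothing if $j=s$. Let $i\ge0$ be the least integer with $2^i\ge\sqrt n/j$. Rounding toward zero into $N_{j,i}$ costs a further $4W^2j/n$ at most. The rounded vector $u$ has $\log(1/\Pi(u))\lesssim a_j(n)$. Using also the zero vector,

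$$\Gamma_\Pi(v;n)\lesssim\min\Big\{n,\ a_s(n),\ \min_{j\le s}\big(n/j+a_j(n)\big)\Big\}.$$

We claim that the right side is at most $4\Psi_s(n)$. Let $j_*$ be the least $j\le s$ with $n/j\le a_j(n)$.

- If no such $j$ exists, then $a_s(n)\le\Psi_s(n)$.
- If $j_*=1$, then $n\le\Psi_s(n)$.
- Otherwise, $j=j_*-1$ satisfies $a_j(n)<n/j\le2n/j_*\le2\Psi_s(n)$.

This proves the claim. Apply Theorem 4(a), with sparsity $d$ for the target and $s$ for the shifts.

**Lower bound.** By Theorem 5, it suffices to show $\mathfrak C_{\mathcal G\cap\mathcal D}(n)\gtrsim\Psi_s(n)$. The case $s=d$ covers $\mathcal G$.

Fix $j\le s$ and put $z=n/j^2$. The class contains a $j$-dimensional Euclidean ball of radius $W/\sqrt j$. By volume, this ball has a packing of at least $(1+z)^{j/4}$ points with separation $Wj^{-1/2}(1+z)^{-1/4}$. Since $z/\sqrt{1+z}\ge\log(1+z)$, (9) gives

$$\mathfrak C_{\mathcal G\cap\mathcal D}(n)\gtrsim j\log(1+n/j^2).$$

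If $d\ge4j$, there are at least $\exp(cj\log(d/j))$ binary vectors of weight $j$ with pairwise Hamming distance at least $j/2$ [20, Lemma 4.10]. Scale them by $W/j$. If $d<4j$, pack the ball above at half its radius, which gives at least $2^j$ points. In both cases, (9) yields

$$\mathfrak C_{\mathcal G\cap\mathcal D}(n)\gtrsim\min\{n/j,\ j\log(ed/j)\}.$$

Add the last two displays and maximize over $j$.

**Consequences.** For $j\le s$ we have $a_j(n)\le a_s(n)+2j\log(s/j)\le2a_s(n)$. Hence $\Psi_s\le2a_s$. Also,

$$\frac dK\log\Big(1+\frac{KT}{d^2}\Big)\le\frac dK\log T+\frac dK\log\Big(1+\frac Kd\Big)\le\frac dK\log T+1.$$

These two facts give (6). If $n\ge d^3\ge8$, then $a_s(n)\le2n/s$, so $\Psi_s(n)\asymp a_s(n)\asymp s\log n$. Together with (6), this gives the last assertion. ∎

## Appendix E. Proof of Theorem 8

**Lemma 13 (Ellipsoids).** Let $\mathcal E$ be an ellipsoid in $L_2(P)$ with nonincreasing semi-axes $b_j$. With absolute constants,

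$$1+\mathfrak C_{\mathcal E}(n)\asymp1+\sum_j\log_+(nb_j^2/j).$$

*Proof.* Let $J$ be the largest $j$ with $nb_j^2\ge j$. If there is none, then $\mathfrak C_{\mathcal E}(n)\le4$ and the sum vanishes. Otherwise put $\epsilon^2=J/n$ and $Z=\sum_{j\le J}\log(b_j^2/\epsilon^2)\ge0$.

The sum in the lemma equals $Z+\log(J^J/J!)$, and $2^{J-1}\le J^J/J!\le e^J$. So it suffices to show $\mathfrak C_{\mathcal E}(n)\asymp J+Z$.

The section of $\mathcal E$ on its first $J$ axes contains the ball of radius $\epsilon$. By volume, it has an $\epsilon$-net of size at most $\prod_{j\le J}(3b_j/\epsilon)$. The remaining coordinates of any point have squared norm at most $b_{J+1}^2<(J+1)/n$. So the net covers $\mathcal E$ at squared radius $3J/n$, and its size bounds the packing number at twice that radius. This proves the upper bound.

For the lower bound, put $\epsilon_1^2=(J+Z)/(e^2n)$. By volume and the inequality $\log x\le x/2$,

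$$\log M(\mathcal E,\epsilon_1)\ge\sum_{j\le J}\log\frac{b_j}{\epsilon_1}=\frac Z2+J-\frac J2\log\Big(1+\frac ZJ\Big)\ge\frac{J+Z}4.$$

Now apply (9). ∎

An intersection of at most three aligned ellipsoids contains the ellipsoid whose semi-axes are the coordinatewise minima. It is contained in $\sqrt3$ times that ellipsoid. Since $\mu_j\le\kappa^2$, we also have $\min\{\mu_j^{1/2},\mu_j^\beta\}\asymp\mu_j^r$.

So, up to constant dilations, $\mathcal G$ has semi-axes $\mu_j^r$, and $\mathcal G\cap\mathcal D$ has semi-axes $\min\{\mu_j^r,H\mu_j^{1/2}\}$. Lemma 13, (9) and Theorems 4 and 5 give the first claim.

Now let $\mu_j\asymp j^{-2\alpha}$. Bound the sums from above using $\sum_j\log_+(x/j^a)\le ax^{1/a}$, and from below by $(J-1)\log2$. This gives

$$1+\Lambda(n)\asymp n^{\frac1{4\alpha r+1}},\qquad1+\Lambda_H(n)\asymp1+\min\big\{n^{\frac1{4\alpha r+1}},(H^2n)^{\frac1{2\alpha+1}}\big\},$$

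and (8) follows. ∎

## Appendix F. Proof of Theorems 7 and 9

### F.1 An inequality for convex fits

Consider $N$ records at fixed positions in one half-episode, all from regular markets. Condition on everything before that half-episode. Record $i$ has utility $g_i$ and context law $P_i$.

Let $\Theta$ be a bounded closed convex set in a Hilbert space. Consider predictors $u_{w,i}(x)=o_i(x)+\langle w,\Phi_i(x)\rangle$ with fixed offsets $o_i$. Assume $|\langle w-w',\Phi_i(x)\rangle|\le4B$ for $w,w'\in\Theta$. For a fixed penalty $J$, let $\hat w$ minimize

$$\frac1N\sum_iL(u_{w,i}(x_i);p_i,y_i)+J(w)$$

over $\Theta$. Write $|v|^2=\frac1N\sum_i\mathbb E_{x\sim P_i}\langle v,\Phi_i(x)\rangle^2$. A *score* is a vector $M=\frac1N\sum_i\zeta_i\Phi_i(x_i)$ whose summands are martingale differences with $|\zeta_i|\le4$.

**Lemma 14.** Fix $w^\circ\in\Theta$ and put $\Delta=\hat w-w^\circ$. For every continuous function $\Omega\ge0$ that is bounded on bounded sets,

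$$\mathbb E\Big[\frac{f_-}4|\Delta|^2+J(\hat w)-J(w^\circ)-\Omega(\Delta)\Big]\le\frac CN\sum_i\|u_{w^\circ,i}-g_i\|_{L_2(P_i)}^2+\sup_{\text{scores }M}\mathbb E\sup_v\{\langle M,v\rangle-\Omega(v)\}.$$

*Proof.* Put $a=f_-/4$, $v_i=\langle v,\Phi_i(x_i)\rangle$ and $\xi_i=y_i-q(p_i,g_i(x_i))$. The loss is $f_-$-strongly convex, and its derivative is $f_+$-Lipschitz. Optimality of $\hat w$ and Young's inequality give

$$\frac aN\sum_i\Delta_i^2+J(\hat w)-J(w^\circ)\le\frac1N\sum_i\xi_i\Delta_i+\frac{f_+^2}{f_-N}\sum_i\big(u_{w^\circ,i}(x_i)-g_i(x_i)\big)^2.$$

It remains to bound the following two quantities, with suprema over $v\in\Theta-w^\circ$:

$$S_1=\mathbb E\sup_v\Big\{\frac1N\sum_i\xi_iv_i-\frac{\Omega(v)}2\Big\},\qquad S_2=\mathbb E\sup_v\Big\{a|v|^2-\frac aN\sum_iv_i^2-\frac{\Omega(v)}2\Big\}.$$

Taking $\zeta_i=2\xi_i$ shows that $S_1$ is at most half of the score term.

For $S_2$, the contexts are independent. Symmetrization with Rademacher signs $\sigma_i$ gives

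$$S_2\le\mathbb E\sup_v\Big\{\frac{2a}N\sum_i\sigma_iv_i^2-\frac{\Omega(v)}2\Big\}.$$

The contraction inequality of [21] states that, for $b$-Lipschitz functions $\varphi_i$ and any offset $c(v)$,

$$\mathbb E\sup_v\Big\{c(v)+\sum_i\sigma_i\varphi_i(v_i)\Big\}\le\mathbb E\sup_v\Big\{c(v)+b\sum_i\sigma_iv_i\Big\}.$$

Since $|v_i|\le4B$, we may replace $v_i^2$ by $8Bv_i$. So $S_2$ is also at most half of the score term, with $\zeta_i=8f_-B\sigma_i$. ∎

### F.2 Proof of Theorem 7

Let $\theta^{(k)}$ be the true coefficients and $\delta_k=\theta^{(k)}-\theta^{(0)}$. With the sets $A_k$ used in steps 1 and 2 of episode $\ell$, define

$$Q_{\ell k}=\frac{|A_k|+1}{n_\ell}+\lambda_\ell\sum_{j\notin A_k}\min\{|\delta_{kj}|,\lambda_\ell\},\qquad Q_\ell=\operatorname{avg}_kQ_{\ell k},$$

$$E_\ell=\operatorname{avg}_k\|\hat b_k-\theta^{(k)}\|_2^2+\|\bar\theta_\ell-\theta^{(0)}\|_2^2.$$

We use two elementary estimates. First, a score $M_k\in\mathbb R^d$ built from $n$ records has $\mathbb EM_{kj}^2\le16/n$. Azuma's inequality gives $\mathbb P(|M_{kj}|>t)\le2e^{-nt^2/32}$, so $\mathbb E(|M_{kj}|-\lambda)_+^2\le64/(edn)$. Maximizing coordinate by coordinate,

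$$\mathbb E\sup_D\big\{\langle M_k,D\rangle-\omega\|D\|_2^2-\lambda\|D_{A_k^c}\|_1\big\}\le\frac{C(|A_k|+1)}{\omega n}.\tag{12}$$

Second, for real $\delta,D$ and $0<\omega\le1$,

$$\lambda(|\delta|+|D|-|\delta+D|)\le2\lambda\min\{|\delta|,|D|\}\le\omega D^2+\frac{2\lambda}\omega\min\{|\delta|,\lambda\}.\tag{13}$$

Until $\omega$ is fixed below, constants do not depend on it.

*Joint fit.* Apply Lemma 14 with $w^\circ=(\theta^{(0)},\theta^{(1)},\dots,\theta^{(K)})$, which has no approximation error. Write $\Delta=(\Delta_0,\dots,\Delta_K)$ and $D_k=\Delta_k-\Delta_0$. Take

$$\Omega(\Delta)=\omega\|\Delta_0\|_2^2+\operatorname{avg}_k\big\{\omega\|D_k\|_2^2+\lambda\|(D_k)_{A_k^c}\|_1\big\}.$$

A score acts on $\Delta$ as $\langle\bar M,\Delta_0\rangle+\operatorname{avg}_k\langle M_k,D_k\rangle$, where $\bar M=\operatorname{avg}_kM_k$. Martingale orthogonality gives $\mathbb E\|\bar M\|_2^2\le16d/(Kn)$. By (12), the score term is at most $C\omega^{-1}(d/(Kn)+Q_\ell)$.

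The ridge penalty contributes at least $5\omega\|\Delta_0\|_2^2-20\omega\|\bar\theta_{\ell-1}-\theta^{(0)}\|_2^2$ to $J(\hat w)-J(w^\circ)$. Apply (13) to the $\ell_1$ terms. The negative quadratic terms from $\Omega$ and (13) then have total size

$$\omega\|\Delta_0\|_2^2+2\omega\operatorname{avg}_k\|D_k\|_2^2\le5\omega\|\Delta_0\|_2^2+4\omega\operatorname{avg}_k\|\Delta_k\|_2^2.$$

The terms in $\Delta_0$ cancel. Also $|\Delta|^2\ge(C_{\min}/\rho)\operatorname{avg}_k\|\Delta_k\|_2^2$. So for small $\omega$, conditionally on earlier episodes,

$$\mathbb E\operatorname{avg}_k\|\hat b_k-\theta^{(k)}\|_2^2\le C\omega\|\bar\theta_{\ell-1}-\theta^{(0)}\|_2^2+\frac C\omega\Big(\frac d{Kn}+Q_\ell\Big).\tag{14}$$

*Correction.* Condition also on the first half of the episode. Apply Lemma 14 with offset $\hat b_k$, comparator $-\delta_k$, and $\Omega(D)=\omega_0\|D\|_2^2+\lambda\|D_{A_k^c}\|_1$ for a small constant $\omega_0$. The approximation error is at most $C\|\hat b_k-\theta^{(k)}\|_2^2$. By (12) and (13) with $\omega_0$,

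$$\mathbb E\|\hat b_k+\hat c_k-\theta^{(0)}\|_2^2\lesssim\|\hat b_k-\theta^{(k)}\|_2^2+Q_{\ell k}.$$

Average over $k$ and use convexity. It follows that (14) also holds with $\mathbb EE_\ell$ on the left.

*Selection.* Put $\hat\delta_k=\hat b_k-\bar\theta_\ell$. Let $N_k$ count the coordinates with $|\hat\delta_{kj}-\delta_{kj}|>\lambda_\ell/\omega$. Then $\lambda_\ell^2\operatorname{avg}_kN_k\le2\omega^2E_\ell$.

The new set $A_k$ has at most $s+N_k$ elements. A coordinate outside it is either counted by $N_k$ or has $|\delta_{kj}|\le2\lambda_\ell/\omega$. Since $1/n_{\ell+1}\le\lambda_\ell^2$ and $\lambda_{\ell+1}\le\lambda_\ell$,

$$Q_{\ell+1}\le\frac{s+1}{n_{\ell+1}}+4\omega^2E_\ell+Y_\ell,\qquad Y_\ell=\operatorname{avg}_k\sum_j\lambda_\ell|\delta_{kj}|\,\mathbf 1\{|\delta_{kj}|\le2\lambda_\ell/\omega\}.$$

*Summation.* Substitute this into (14) for episode $\ell+1$. The coefficient of $\mathbb EE_\ell$ is at most $5C\omega$. Fix $\omega$ so that this is at most $1/4$. Then

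$$n_{\ell+1}\mathbb EE_{\ell+1}\le\tfrac12n_\ell\,\mathbb EE_\ell+C\big(d/K+s+n_\ell Y_\ell\big),\qquad E_1\le C.$$

We have $n_\ell\lambda_\ell^2=32\log(ed)$. For each nonzero $\delta_{kj}$, the ratios $|\delta_{kj}|/\lambda_\ell$ grow geometrically in $\ell$. Those not exceeding $2/\omega$ therefore have a bounded sum. Hence $\sum_\ell n_\ell Y_\ell\lesssim s\log(ed)$.

By Lemma 10, episode $\ell+1$ has regret $O(n_\ell\mathbb EE_\ell)$. Summing the recursion over $O(\log(2T))$ episodes gives

$$\mathrm{Regret}(T;\pi)\lesssim(d/K+s)\log(2T)+s\log(ed).$$

If $T\ge s$, then $\log(ed)\le\log(ed/s)+\log T$. If $T<s$, the regret is at most $\bar ps$. In both cases the bound (6) follows. ∎

### F.3 Proof of Theorem 9

Write $\|u\|_\lambda^2=\|u\|^2+\lambda\|u\|_{\mathcal H}^2$. Complete $(\sqrt{\mu_j}e_j)$ to an orthonormal basis of $\mathcal H$. A score built from $N$ records has $\mathbb E\langle M,\sqrt{\mu_j}e_j\rangle_{\mathcal H}^2\le16\rho\mu_j/N$, and its other coordinates vanish almost surely. Hence, for $c>0$,

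$$\mathbb E\sup_u\{\langle M,u\rangle_{\mathcal H}-c\|u\|_\lambda^2\}\le\frac{4\rho\,\mathcal N(\lambda)}{cN}.\tag{15}$$

Let $g\in\mathcal G$, and let $u\in\mathcal H$ have $L_2(P)$ coefficients $u_j$. Cauchy–Schwarz and $0\le2-2r\le1$ give

$$\lambda|\langle g,u\rangle_{\mathcal H}|\le R\lambda^r\Big(\sum_j(\lambda/\mu_j)^{2-2r}u_j^2\Big)^{1/2}\le R\lambda^r\|u\|_\lambda.\tag{16}$$

*Joint fit.* The true source utilities are feasible, and their average $\bar g$ lies in $\mathcal G$. Use them as $w^\circ$ in Lemma 14. Write $\Delta_k=\bar\Delta+D_k$ with $\sum_kD_k=0$. Then $\|D_k\|_{\mathcal H}\le4H$. For some constant $c\le1/2$,

$$\frac{f_-}4|\Delta|^2\ge2c\operatorname{avg}_k\|\Delta_k\|^2=2c\big(\|\bar\Delta\|^2+\operatorname{avg}_k\|D_k\|^2\big).$$

The penalty difference is $\lambda\|\bar\Delta\|_{\mathcal H}^2+2\lambda\langle\bar g,\bar\Delta\rangle_{\mathcal H}$. For any $\gamma>0$, take $\Omega=c\|\bar\Delta\|_\lambda^2+c\operatorname{avg}_k\|D_k\|_\gamma^2$. By (16), the expression inside the left expectation of Lemma 14 is at least

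$$c\|\bar\Delta\|_\lambda^2-2R\lambda^r\|\bar\Delta\|_\lambda+c\operatorname{avg}_k\|D_k\|^2-16c\gamma H^2.$$

Split the score into its common and market-specific parts, as in Section F.2, and apply (15) to each. Young's inequality gives

$$\operatorname{avg}_k\mathbb E\|\hat u_k-g^{(k)}\|^2\lesssim\lambda^{2r}+\frac{\mathcal N(\lambda)}{Kn}+\gamma H^2+\frac{\mathcal N(\gamma)}n.\tag{17}$$

*Correction.* Condition on the first half of the episode. Apply Lemma 14 with offset $\hat u_k$, comparator $g^{(0)}-g^{(k)}$, $J=0$ and $\Omega=c\|\cdot\|_\gamma^2$. This gives

$$\mathbb E\|\hat u_k+\hat c_k-g^{(0)}\|^2\lesssim\|\hat u_k-g^{(k)}\|^2+\gamma H^2+\mathcal N(\gamma)/n.$$

By convexity, the mean squared error of the transfer estimate is also bounded by the right side of (17).

*Summation.* Choose $\gamma=(nH^2)^{-2\alpha/(2\alpha+1)}$, or let $\gamma\to\infty$ if $H=0$. By (7), $n$ times the error of the transfer estimate is at most a constant times

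$$K^{-1}(Kn)^{\frac1{4\alpha r+1}}+(H^2n)^{\frac1{2\alpha+1}}.$$

Applying (17) with $K=1$ and $H=0$ gives the corresponding bound $n^{1/(4\alpha r+1)}$ for the target-only estimate. Each of these bounds sums geometrically over the episodes. The first episode costs $O(1)$.

By Lemma 11, the cumulative error of the aggregate is at most a constant times one plus the smaller of the two sums. Lemma 10 then gives (8). ∎
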